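# On Success–Based Multi–Objective (1+1)–EAs and the Limits of Their Convergence to the Pareto Set

Claude

*Autonomous unpublished manuscript*

Abstract—**Rudolph proved that a (1+1)–EA selecting on a random objective converges to the Pareto set of two sphere functions in the plane if its step size equals the distance to that set. He asked how this rule could be realized without knowing the solutions. This paper treats all (1+1)–EAs whose step sizes and acceptance decisions depend on the run only through objective–wise comparisons of offspring and parent. Assume isotropic Gaussian mutations and $m$ smooth strongly convex objectives on $\mathbb R^n$, $2\le m\le n$. Then $\Omega(\varepsilon^{-2})$ generations are needed before the current parent is, with constant probability, within $\varepsilon$ of a fixed compact set of regular interior Pareto points that excludes the start. The only exception is $m=2$ with both objectives compared, where the bound is $\Omega(\varepsilon^{-1})$. For sphere functions the first bound improves to $\Omega(n\,\varepsilon^{-2})$, and from suitable starting points both orders are attained by step sizes fixed in advance. In Rudolph's own setting, almost surely no success–based rule keeps the step size proportional to the distance along a run that converges to the Pareto set and stays away from its end points.**

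Keywords—**multi–criteria optimization, evolutionary algorithms, step size control, lower bounds, Fisher information**

## I. Introduction

In single criterion optimization a good step size can be learned from very little information. The (1+1)–EA with the 1/5 success rule is only told whether the offspring was better than its parent. Nevertheless it comes within $\varepsilon$ of the minimum of the sphere function on $\mathbb R^n$ in $\Theta(n\log(1/\varepsilon))$ expected generations [3].

With several objectives $f_0,\dots,f_{m-1}$ to be minimized, the target is the Pareto set $\mathcal X^*$ of points at which no objective can be improved without worsening another. Rudolph [1] studied a simplification of Kursawe's method [2], which draws an index $J$ in each generation and accepts the offspring if it improves $f_J$. This will be called *random objective selection*. For two sphere functions in the plane and mutations uniform on a circle, he proved almost sure convergence to $\mathcal X^*$ when the step size equals the distance to $\mathcal X^*$. He left open how to realize this rule without knowledge of the optima, and whether the result extends to more general convex problems.

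The natural candidates are the adaptation mechanisms of the single criterion case, whose transfer was examined in [4]. Beume, Laumanns and Rudolph [5] reported linear convergence for (1+1) versions of two indicator–based algorithms, which use objective values, and sublinear convergence for those of NSGA–II and SPEA2. These results concern particular algorithms. Lower bounds for whole classes of comparison–based or isotropic methods are given in [6], [7], [8]. For the approach to a single solution they are logarithmic in $1/\varepsilon$.

Here polynomial lower bounds are proven for every *success–based* (1+1)–EA. Such an algorithm sees only which of the tested objectives were improved by each offspring, but it may use this history in any way to set step sizes and to accept or reject. The target is a compact set $K$ of genuine compromises that does not contain the starting point. Some restriction of this kind is necessary, since an algorithm may ignore all objectives but one.

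For $m\le n$ sphere functions with affinely independent centers and Gaussian mutations, the following numbers of generations are needed, for small $\varepsilon$, to have the current parent within $\varepsilon$ of $K$ with probability $1/2$.

| Objectives | Comparisons per generation | Lower bound | Attained by |
|---|---|---|---|
| $m=2$ | one | $\Omega(n/\varepsilon^2)$ | random objective selection |
| $m=2$ | two | $\Omega(1/\varepsilon)$, $n$ fixed | dominance selection |
| $m\ge3$ | any number | $\Omega(n/\varepsilon^2)$ | random objective selection |

Section II shows that, for suitable starting points and sets $K$, these orders are attained without any adaptation. The lower bounds are proven in Section III. Their dependence on $\varepsilon$ holds for every smooth strongly convex problem at compromises that are regular in the sense of Definition 2. Section III ends with the mutation distribution analyzed in [1].

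## II. Preliminary Study

Let $z_0,\dots,z_{m-1}\in\mathbb R^{m-1}$ be affinely independent and let $X_0\in\mathbb R^m\setminus\mathbb R^{m-1}$. Padded with zeros, these are points of $\mathbb R^n$ for every $n\ge m$. The test problem is

$$f_j(x)=\|x-z_j\|^2,\qquad j=0,\dots,m-1. \tag{1}$$

Its Pareto set is the simplex with vertices $z_j$, and $n=m=2$ is the problem of [1]. The offspring of the parent $X_k$ is $X_k+s_kG_k$ with independent standard Gaussian vectors $G_k$. Write $r_j=\|x-z_j\|$ and $u_j=(x-z_j)/r_j$, and let $d(x,K)$ be the distance from $x$ to $K$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Random Objective Selection

The argument is a standard one from stochastic approximation; see [9] for its use with alternating gradient steps. All constants in this subsection are independent of $n$.

Let $\mathsf P\{J=j\}=\pi_j$, and suppose that $W=\sum_j\pi_jr_j$ attains its minimum $W^*$ in the relative interior of $\mathcal X^*$. This holds for $\pi_j=1/m$ if $m=2$ or the simplex is regular. For any simplex and any relative interior point $x^*=\sum\lambda_jz_j$, it holds for $\pi_j$ proportional to $\lambda_j\|x^*-z_j\|$.

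For $m=2$ the minimizers of $W$ form the whole segment. For $m\ge3$ the minimizer is unique and the Hessian there is positive definite. Let $V(x)$ be the squared distance to the set of minimizers. In both cases $W-W^*\ge c_0V$ on $\{V\le V_{\max}\}$, where $V_{\max}=8(V(X_0)+2)$. By rotational symmetry $c_0>0$ does not depend on $n$.

Given $J=j$, the mean step from $x$ is $-s\nu_ju_j$. With $\nu=1/\sqrt{2\pi}$,

$$0\le\nu-\nu_j=\mathsf E\big[\,G_1;\ 0<G_1\le s\|G\|^2/(2r_j)\,\big]\le sn/(2r_j), \tag{2}$$

where $G_1$ here denotes the first component of $G$. Let $x^\circ$ be the minimizer nearest to $x$. Convexity of $r_j$ and (2) give

$$\nu_j\,u_j\cdot(x-x^\circ)\ge\nu_j\,(r_j(x)-r_j(x^\circ))\ge\nu\,(r_j(x)-r_j(x^\circ))-sn/2 .$$

Expanding $\|X_{k+1}-x^\circ\|^2$ therefore yields

$$\mathsf E[\,V(X_{k+1})\mid X_k=x\,]\le V(x)-2\nu s_k\,(W(x)-W^*)+2ns_k^2 . \tag{3}$$

Set $s_k=a/t_k$ with $a=1/(\nu c_0)$ and $t_k=k+a_1n$. Then $n\sum s_k^2\le2a^2/a_1$, which is at most 1 for large $a_1\ge2$. By (3), $V(X_k)+2n\sum_{i\ge k}s_i^2$ is a nonnegative supermartingale. Hence $V$ ever exceeds $V_{\max}$ with probability at most $1/8$.

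Let $e_k$ be the expectation of $V(X_k)$ restricted to the event that this has not happened up to time $k$. Then $e_{k+1}\le(1-2/t_k)\,e_k+2a^2n/t_k^2$, and induction gives $e_k\le Cn/t_k$. By Markov's inequality, $V(X_k)\le8Cn/k$ with probability at least $3/4$.

For $m=2$ the run must also avoid the end points. Let $L=\|z_1-z_0\|$, $\Delta=r_0-r_1$ and $2\gamma=L-|\Delta(X_0)|>0$. As long as $|\Delta|\le L-\gamma$, both $r_j$ are at least $\gamma/2$. The gradient $u_0-u_1$ of $\Delta$ is orthogonal to $u_0+u_1$, and

$$0\le r_j(x+\zeta)-r_j(x)-u_j\cdot\zeta\le\|\zeta\|^2/(2r_j).$$

By (2), the increments of $\Delta$ thus have conditional mean $O(ns_k^2/\gamma)$ and conditional second moment at most $4ns_k^2$. For large $a_1$, Kolmogorov's maximal inequality shows that $|\Delta|\le L-\gamma$ holds forever with probability at least $7/8$. On this event $d(X_k,K)\le2V(X_k)^{1/2}$ for $K=\{x\in\mathcal X^*:|\Delta(x)|\le L-\gamma\}$. This proves:

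**Theorem 1:** For problem (1) and probabilities $\pi_j$ as above, there are constants $a,a_1,C$ and a compact set $K$ in the relative interior of $\mathcal X^*$, all independent of $n$, such that random objective selection with Gaussian mutations and $s_k=a/(k+a_1n)$ satisfies
$$\mathsf P\{\,d(X_k,K)\le C\sqrt{n/k}\,\}\ge1/2\qquad(k\ge1).\qquad\square$$

### B. Dominance Selection

Let $m=2$, fix $n$, and accept the offspring only if it improves both objectives. Suppose that $r_j(X_0)<L$ for $j=0,1$. The run stays in the lens $\{r_0\le r_0(X_0),\ r_1\le r_1(X_0)\}$. Let $K$ be the intersection of this lens with $\mathcal X^*$. On the lens, $d=d(x,K)$ is the distance to the first axis, and $\Phi=r_0+r_1-L$ lies between $cd^2$ and $Cd^2$. Moreover $\Phi$ never increases.

Let $u$ be the unit vector pointing from the axis to $x$. With probability at least $cd$,
$$|G_1|\le d/(4L),\qquad G\cdot u\le-1,\qquad\|G\|\le2 .$$
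If $s\le d/8$, both objectives then change by at most $2s(d/4-d)+4s^2\le-sd$, so that $\Phi$ drops by at least $sd/L$. If $s>d/8$ then $\Phi\le Cs^2$. In either case

$$\mathsf E[\,\Phi(X_{k+1})\mid X_k\,]\le(1-c_1s_k)\,\Phi(X_k)+Cs_k^3$$

for some $c_1>0$. With $s_k=3/(c_1(k+1))$, induction gives $\mathsf E[\Phi(X_k)]\le C/k^2$. Hence:

**Theorem 2:** Consider problem (1) with $m=2$, fixed $n$ and $\|X_0-z_j\|<L$ for both $j$. There are $a,C$ and a compact set $K$ in the relative interior of $\mathcal X^*$ such that dominance selection with Gaussian mutations and $s_k=a/(k+1)$ satisfies $\mathsf P\{d(X_k,K)\le C/k\}\ge1/2$ for all $k\ge1$. □

## III. Analysis

From now on $f_0,\dots,f_{m-1}$ are strongly convex $C^2$ functions on $\mathbb R^n$ with $2\le m\le n$.

**Definition 1:** A *success–based (1+1)–EA* has a fixed starting point $X_0$ and a random seed that is independent of the i.i.d. mutation vectors $M_0,M_1,\dots$. In generation $k$ it chooses a step size $s_k>0$ and a set $I_k$ of objectives as functions of the seed and the earlier outcomes $b_0,\dots,b_{k-1}$. It creates $Y_k=X_k+s_kM_k$ and observes the outcome
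$$b_k=\big(1\{f_j(Y_k)<f_j(X_k)\}:j\in I_k\big).$$
It then sets $X_{k+1}=Y_k$ or $X_{k+1}=X_k$, as a function of the seed and $b_0,\dots,b_k$. These functions are measurable but otherwise arbitrary. They may be tailored to the objectives and to $X_0$. □

The definition covers random objective and dominance selection, combined with any schedule, any success rule, or mutative self–adaptation of the step size.

**Definition 2:** A point $x^*$ is a *compromise* if the gradients $\nabla f_j(x^*)$ span a space of dimension $m-1$ and $\sum\lambda_j^*\nabla f_j(x^*)=0$ for positive weights $\lambda_j^*$ with sum 1. It is *regular* if, at every $x\ne x^*$, the gradients $\nabla f_j(x)$ of the objectives with $f_j(x)=f_j(x^*)$ are linearly independent. □

A compromise is the unique minimizer of $\sum\lambda_j^*f_j$, so no other point shares all its objective values. It follows that for $m=2$ every Pareto point other than the two minimizers is a regular compromise. In problem (1) every relative interior point $x^*$ of the simplex is a regular compromise. Indeed, a point with the same distances as $x^*$ to a proper subset of the vertices also has the same positive distance to their affine hull.

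The idea of the proof is to perturb the mutations so that all outcomes stay the same while the parent is pushed across the Pareto set. The algorithm cannot react to such a perturbation. Its likelihood cost will grow only by a constant per generation, which prevents $X_k$ from concentrating. The perturbation is expressed by an integration by parts formula, in the manner of Bismut's approach to the Malliavin calculus [10].

Mutations are standard Gaussian in Subsections A to D. Put $q=2$ if $m\ge3$ or if always $|I_k|\le1$, and $q=1$ otherwise. Unless stated otherwise, constants do not depend on the algorithm, the generation or the step size.

### A. Local Geometry

Fix a regular compromise $x^*\ne X_0$ and take it as the origin. Let $B_R$ be the closed ball of radius $R$ about it.

The Pareto set consists of the minimizers $x(\lambda)$ of the convex combinations $\sum\lambda_jf_j$, and $\lambda^*$ is the only weight vector with $x(\lambda)=x^*$. By the implicit function theorem, $\mathcal X^*$ is near $x^*$ a $C^1$ manifold of dimension $m-1$ with tangent space

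$$T=\Big(\sum\lambda_j^*\nabla^2f_j(x^*)\Big)^{-1}\operatorname{span}\{\nabla f_j(x^*)\}.$$

The matrix here is positive definite, so no nonzero vector of the span is orthogonal to $T$. Use orthonormal coordinates $x=(p,w,y)$ with $p\in T$, $w\in\mathbb R$ and $y\in\mathbb R^{n-m}$. Let $e$ be the unit vector in direction $w$. A *slice* is a subset of $B_R$ obtained by fixing $(w,y)$. For small $R$ the following holds on $B_R$.

1. Any $m-1$ of the vectors $\nabla_pf_j$ are independent. There are $C^1$ weights $\lambda_j(x)\ge c$ with sum 1 and $\sum\lambda_j\nabla_pf_j=0$.
2. The map $p\mapsto(f_0,\dots,f_{m-1})$ is bi–Lipschitz on each slice, uniformly.
3. Pareto points satisfy $w=\Gamma(p)$, where $\Gamma$ is $C^1$ and $\nabla\Gamma(0)=0$.

By the first property there are linear maps $P_i(x):\mathbb R^m\to T$, of class $C^1$ in $x\in B_R$, with

$$\nabla f_j(x)\cdot P_i(x)\beta=-\beta_j\qquad\text{for all }j\ne i. \tag{4}$$

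Thus a move within $T$ can cancel given changes of all objectives but one.

### B. Perturbations That Preserve the Outcome

Consider one generation with parent $x\in\mathbb R^n$, step size $s$ and index set $I$. Write
$$\zeta=sG,\qquad Y=x+\zeta,\qquad\ell=\min\{\|\zeta\|,1\},\qquad D_j=f_j(Y)-f_j(x).$$
The outcome changes only across the *walls* $\{D_j=0\}$, $j\in I$, which are null sets. The next lemma supplies weights for mixing the maps $P_i$, such that $P_j$ is hardly used near the $j$th wall. It is the only place where the case $m=2$ differs from the others.

**Lemma 1:** There are weights $\theta_j(x,Y)\ge0$ with sum 1, defined for $Y\in B_R$ and locally Lipschitz off the walls, such that

$$\mathsf E\big[(\ell\,\|\nabla_p\theta\|)^q;\ Y\in B_R\big]\le C, \tag{5}$$

where $\nabla_p$ acts on $Y$, and such that for $j\in I$

$$\eta^{-1}\,\mathsf E\big[\theta_j;\ Y\in B_R,\ \eta\le|D_j|\le2\eta\big]\to0\qquad(\eta\to0). \tag{6}$$

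For fixed $s$ the left side of (6) is bounded uniformly in $x$ and $\eta$.

*Proof:* If some index is missing from $I$, give it weight 1. Now let $I$ contain all indices, so that $q=1$ if $m=2$. Put

$$\xi_j=\lambda_j(Y)D_j,\qquad N=\sum|\xi_j|,\qquad\Xi=\sum\xi_j,\qquad\chi=|\Xi|/N\in[0,1].$$

On a given slice let $N$ attain its minimum $N_0$ at $p_0$, and put $\hat N=N_0+\|p-p_0\|$. Property 2 gives $c\hat N\le N\le C\hat N$. Property 1 gives $\nabla_p\Xi=\sum D_j\nabla_p\lambda_j=O(\hat N)$, and hence $|\Xi|\le N_0+C\hat N^2$. Since $\nabla_p\xi_j=O(1+\hat N)$, one obtains

$$\Big\|\nabla_p\frac{|\xi_j|}N\Big\|\le C\Big(1+\frac1{\hat N}\Big),\qquad\|\nabla_p\chi\|\le C\Big(1+\frac\chi{\hat N}\Big),\qquad\frac\chi{\hat N}\le C\Big(1+\frac{N_0}{\hat N^2}\Big). \tag{7}$$

Notice also that $\|\zeta\|^q$ times the density of $sG$ is at most $Cs^q$ times the density of $2sG$.

For $m\ge4$ take $\theta_j=|\xi_j|/N$. A Gaussian vector $p$ of scale $2s$ in dimension $m-1\ge3$ satisfies $\mathsf E\|p-p_0\|^{-2}\le Cs^{-2}$ for every $p_0$. Together with (7) this gives (5).

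For $m\le3$ take
$$\theta_j=\chi\,|\xi_j|/N+(1-\chi)\,1\{j=j^*\}.$$
If all $\xi_j$ have the same sign then $\chi=1$ and $j^*$ is irrelevant. Otherwise $j^*$ is the smallest index whose sign differs from all the others; it exists because $m\le3$. In that case $1-\chi\le2|\xi_{j^*}|/N$. By (7), $\|\nabla_p\theta\|\le C(1+N_0/\hat N^2)$. Here $q=m-1$, the density of $p$ is at most $Cs^{-q}$, and scaling shows that
$$\int_{\mathbb R^q}\Big(\frac{N_0}{(N_0+\|p-p_0\|)^2}\Big)^q\,dp\le C .$$
This gives (5) again.

In all cases $\theta_j\le C|D_j|/N$, so the integrand $\theta_j/\eta$ in (6) is at most $C/N$. For $m\ge3$ the bound $1/N\le C/\|p-p_0\|$ has bounded integrals over the slices, and (6) follows by dominated convergence.

For $m=2$ the layer $\{\eta\le|D_j|\le2\eta\}$ meets each slice in length $O(\eta)$, and $N\ge c\eta$ there. The slice integrals are therefore bounded, and they tend to zero if $N_0>0$. It remains to see that almost every slice misses $\{D_0=D_1=0\}$. If the two gradients are dependent at a point of this set in $B_R$, that point is a compromise by property 1, and the set is a single point. Otherwise its part in $B_R$ lies in a $C^1$ manifold of dimension $n-2$. Either way its projection to the $(w,y)$ space is null. □

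Choose $C_1\ge1$ such that, for $x,Y\in B_R$, all $i$ and all $\delta\in\mathbb R^n$,

$$\|P_i(Y)\,\partial_wf(Y)\|\le C_1,\qquad\|P_i(Y)\beta\|\le C_1\|\delta\|\,\|\zeta\|,$$

where $f=(f_0,\dots,f_{m-1})$ and $\beta_j=\delta\cdot(\nabla f_j(Y)-\nabla f_j(x))$. Let $B=B_\rho$ and $v(x)=(\rho-\|x\|)_+$. The radius $\rho\le R/4$ is taken so small that
$$X_0\notin B,\qquad(2C_1+1)\rho\le1,\qquad\|\nabla\Gamma\|\le1/(4C_1)\ \text{ for }\|p\|\le\rho .$$
It will be reduced once more below. A vector $\delta$ is called *admissible at $x$* if it has the form $(\delta_p,v(x),0)$ with $\|\delta_p\|\le2C_1v(x)$. In particular $\|\delta\|\le1$, and $\delta=0$ outside $B$.

For a vector field $h$ in the variable $\zeta$ write
$$h^*=\zeta\cdot h/s^2-\operatorname{div}h ,$$
so that Gaussian integration by parts reads $\mathsf E[\nabla_\zeta F\cdot h]=\mathsf E[Fh^*]$. Two such fields are needed.

**The first field compensates a displacement of the parent.** If $(x,\zeta)$ moves with velocity $(\delta,h)$, then $D_j$ changes at the rate $\dot D_j=\beta_j+\nabla f_j(Y)\cdot h$. Let $\kappa$ be a smooth cutoff function, equal to 1 on $B_{R/2}$ and supported in the interior of $B_R$. For $x\in B$ and admissible $\delta$ put

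$$h=\kappa(Y)\sum_i\theta_iP_i(Y)\beta+(1-\kappa(Y))\,h_\infty , \tag{8}$$

and put $h=0$ for $x\notin B$. Here
$$h_\infty=-\kappa_\infty(Y)\,A'\big(AA'+\operatorname{diag}|D_j|\big)^{-1}\beta_I .$$
The matrix $A$ has the rows $\nabla f_j(Y)$, $j\in I$, and the prime denotes transposition. The smooth function $\kappa_\infty$ has compact support and equals 1 at every $Y$ for which $|D_j|\le1$ for some $j$ and some $x\in B_R$.

By regularity, the matrix to be inverted is positive definite for $x=x^*$ and $Y\ne x^*$. For small $\rho$ it is therefore uniformly positive definite for $x\in B$ and all $Y$ in the support of $\kappa_\infty$ with $\|Y\|\ge R/2$. If $|I|\le1$ this holds at every compromise, regular or not, because $x^*$ minimizes no single objective.

Consequently $h_\infty$ is bounded and Lipschitz in $Y$ where it is used, and there $\|\zeta\|\ge R/4$. Where $\kappa_\infty=1$,
$$\beta_I+Ah_\infty=\operatorname{diag}|D_j|\,\big(AA'+\operatorname{diag}|D_j|\big)^{-1}\beta_I .$$
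Together with (4) this shows that

$$|\dot D_j|\le C\big(|D_j|+\theta_j\,1\{Y\in B_R\}\big)\qquad\text{if }j\in I,\ |D_j|\le1. \tag{9}$$

**The second field creates a displacement of the offspring.** Put

$$r=v(Y)-(v(x)-2\|\zeta\|)_+,\qquad\tilde h=r\Big(e+\sum_i\theta_iP_i(Y)\,\partial_wf(Y)\Big). \tag{10}$$

Since $v$ is 1–Lipschitz, $r$ is 3–Lipschitz in $\zeta$, satisfies $0\le r\le3\ell$, and vanishes for $Y\notin B$. Moreover $r\ge\|\zeta\|$ whenever $2\|\zeta\|<v(x)$. By (4), inequality (9) also holds for the velocity $(0,\tilde h)$.

Both fields have norm at most $C\ell$. The weights $\theta_i$ multiply only vectors in $T$, so both divergences are bounded in modulus by $C(1+\ell\|\nabla_p\theta\|\,1\{Y\in B_R\})$. Now (5) gives, uniformly in $x$ and $s$,

$$\mathsf E|h^*|^q+\mathsf E|\tilde h^*|^q\le C. \tag{11}$$

### C. The Lower Bound

Fix the seed. There are then finitely many histories $H=(b_0,\dots,b_{k-1})$ of length $k$. On each of them either $X_k=X_0$ or $X_k$ has a density. Since $X_0\notin B$, a locally Lipschitz function is almost surely differentiable at $X_k$ on the event $X_k\in B$.

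**Lemma 2:** For every $k$ there are functions $\delta_k$ and $S_k$ of $X_k$ and the history, vanishing for $X_k\notin B$, such that $\delta_k$ is admissible at $X_k$, $\mathsf E|S_k|^q\le Ck$, and

$$\mathsf E[\,\nabla g(X_k)\cdot\delta_k;\,H\,]=\mathsf E[\,g(X_k)\,S_k;\,H\,] \tag{12}$$

for every history $H$ and every locally Lipschitz $g$.

*Proof:* Start with $\delta_0=0$ and $S_0=0$. For the induction step fix $H$, which determines $s$ and $I$. Write $x,\delta,S$ for $X_k,\delta_k,S_k$.

*Step 1: integration by parts within one outcome.* For every outcome $b$ and every bounded Lipschitz function $F(x,\zeta)$,

$$\mathsf E[\,\nabla_xF\cdot\delta+\nabla_\zeta F\cdot h;\,H,b\,]=\mathsf E[\,F\,(S+h^*);\,H,b\,], \tag{13}$$

$$\mathsf E[\,\nabla_\zeta F\cdot\tilde h;\,H,b\,]=\mathsf E[\,F\,\tilde h^*;\,H,b\,]. \tag{14}$$

To see this, let $\psi:\mathbb R\to[0,1]$ be smooth with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Replace the indicator of $b$ by $\Psi=\prod_{j\in I}\psi(\pm D_j/\eta)$, with the signs prescribed by $b$. The product $F\Psi$ vanishes near the walls. Apply to it (12) for fixed $\zeta$ and Gaussian integration by parts for fixed $x$. This gives the smoothed versions of (13) and (14), up to terms bounded by
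$$C\sup|F|\,\sum_{j\in I}\eta^{-1}\,\mathsf E\big[\,|\dot D_j|;\ H,\ \eta\le|D_j|\le2\eta\,\big].$$
By (9) and (6) these terms vanish as $\eta\to0$. The remaining terms converge by dominated convergence.

Now let $F$ depend on $x$ only. Summing (13) over $b$ and comparing with (12) gives $\mathsf E[h^*\mid x,H]=0$. Summing (14) over the accepted outcomes then shows that

$$Z=h^*+1\{\text{accept}\}\,\tilde h^*\qquad\text{satisfies}\qquad\mathsf E[Z\mid x,H]=0. \tag{15}$$

*Step 2: the new displacement.* If the offspring is rejected, put $\delta^+=\delta$ and $S^+=S+h^*$. Then (13) with $F=g(x)$ is the required identity. Here and below $g$ may be taken bounded and Lipschitz, since only its values near $B$ matter.

If the offspring is accepted, the old displacement is damped and then replenished. Let $\varphi=(1-2\|\zeta\|/v(x))_+$, with $\varphi=0$ where $v(x)=0$. Let $\dot\varphi$ be its derivative in direction $(\delta,h)$. Where $\varphi>0$ one has $Y\in B$, hence $h\in T$ and $\|h\|\le C_1\|\delta\|\,\|\zeta\|$. Since $\|\delta\|\le(2C_1+1)v(x)$, it follows there that

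$$|\dot\varphi|\le\frac{2\|\zeta\|\,\|\delta\|}{v(x)^2}+\frac{2\|h\|}{v(x)}\le C(1-\varphi). \tag{16}$$

Where $\varphi=0$ one has $\dot\varphi=0$ almost surely. Put

$$\delta^+=\varphi\,(\delta+h)+\tilde h,\qquad S^+=\varphi\,(S+h^*)-\dot\varphi+\tilde h^* .$$

The required identity is the sum of (13) with $F=\varphi\,g(Y)$ and (14) with $F=g(Y)$. The first choice is justified by approximating $\varphi$ with the Lipschitz functions $(v(x)-2\|\zeta\|)_+/(v(x)+\eta)$. Their derivatives in direction $(\delta,h)$ are uniformly bounded and converge to $\dot\varphi$.

The vector $\delta^+$ is admissible at $Y$. Its $y$ component is zero and its $w$ component is $\varphi v(x)+r=v(Y)$. Because $\|\zeta\|\le r$ where $\varphi>0$, its $p$ component has norm at most
$$2C_1\varphi v(x)+\varphi\,C_1\|\zeta\|+C_1r\le2C_1v(Y).$$

*Step 3: the cost.* On acceptance put $\alpha=1-\varphi$ and $Q=\tilde h^*-\dot\varphi/(1-\varphi)$. On rejection put $\alpha=Q=0$. In both cases
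$$S^+=(1-\alpha)(S+Z)+\alpha\,Q .$$
Convexity gives $|S^+|^q\le|S+Z|^q+|Q|^q$. By (11) and (16), the $q$th moments of $Z$ and $Q$ given $x$ and $H$ are bounded. Using (15) if $q=2$ and the triangle inequality if $q=1$, one obtains
$$\mathsf E[\,|S^+|^q;H\,]\le\mathsf E[\,|S|^q;H\,]+C\,\mathsf P(H).$$

Both $\delta^+$ and $S^+$ vanish when $X_{k+1}\notin B$. Let $\delta_{k+1}$ and $S_{k+1}$ be their conditional expectations given $X_{k+1}$ and the new history. This preserves the identity and admissibility, and it does not increase the moment. Summation over $H$ completes the induction. □

Apply (12) to the function $w-\Gamma(p)$ truncated to the interval $[-\tau,\tau]$. Admissibility and the choice of $\rho$ give $\delta_k\cdot\nabla(w-\Gamma)\ge v(X_k)/2\ge0$, and $v\ge\rho/2$ on $B_{\rho/2}$. Summing over the histories and averaging over the seed yields

$$\mathsf P\big\{X_k\in B_{\rho/2}\cap\{|w-\Gamma(p)|<\tau\}\big\}\le\frac{4\tau}\rho\,\mathsf E|S_k|\le C\,\tau\,k^{1/q}. \tag{17}$$

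Now let $K$ be a compact set of regular compromises with $X_0\notin K$. Cover it by finitely many of the balls $B_{\rho/4}$ belonging to its points. If $\varepsilon$ is smaller than all their radii, then $d(X_k,K)\le\varepsilon$ implies one of the corresponding events in (17) with $\tau=2\varepsilon$. Larger $\varepsilon$ are covered by increasing $C$. The main result follows.

**Theorem 3:** Let $f_0,\dots,f_{m-1}$ be strongly convex $C^2$ functions on $\mathbb R^n$ with $2\le m\le n$. Let $K$ be a compact set of regular compromises and $X_0\notin K$. There is a constant $C$ such that every success–based (1+1)–EA with Gaussian mutations satisfies, for all $k\ge1$ and $\varepsilon>0$,

$$\mathsf P\{\,d(X_k,K)\le\varepsilon\,\}\le\begin{cases}C\,\varepsilon\sqrt k&\text{if }m\ge3\text{ or if always }|I_k|\le1,\\[2pt]C\,\varepsilon\,k&\text{otherwise.}\end{cases}$$

If always $|I_k|\le1$, the compromises need not be regular. □

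The theorem concerns the parent held in generation $k$, not a chance passage of the trajectory near $K$. It also covers algorithms that use their outcomes to decide when to stop, because stopping amounts to rejecting all later offspring. By Markov's inequality, the expected stopping time needed for a constant success probability obeys lower bounds of the same order.

### D. Dependence on the Dimension

Return to problem (1), with $q=2$. The finitely many dimensions $n<m+5$ are covered by Theorem 3, so let $n\ge m+5$.

Add to the seed all components of the mutation vectors beyond the first $m+5$. The corresponding components of parent and offspring are then determined by seed and history. What remains is a process in $\mathbb R^{m+5}$ whose outcomes are the signs of
$$D_j=f_j(Y)-f_j(x)+t,$$
where the offset $t$ is determined by seed and history.

Lemma 1 never used the value of the constant subtracted from $f_j(Y)$, so only $h_\infty$ has to be changed. Let $u\in\mathbb R^6$ be the component of $Y$ orthogonal to the simplex and put
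$$h_\infty=-(\delta\cdot\zeta)\,u/\|u\|^2 .$$
This field is locally integrable together with its derivatives, and it grows at most polynomially away from $u=0$. Gaussian integration by parts therefore still applies. Since $\beta_j=2\,\delta\cdot\zeta=-\nabla f_j(Y)\cdot h_\infty$ for every $j$, inequality (9) holds for all offsets.

To verify (11), write $u=s\tilde u$, where $\tilde u$ is a shifted standard Gaussian vector in $\mathbb R^6$. On the support of $1-\kappa$ one has $\|\zeta\|\ge R/4$, that is, $1/s\le4\|G\|/R$. Hence

$$\big|((1-\kappa)h_\infty)^*\big|\le\frac Cs\Big(\frac{1+\|G\|^2}{\|\tilde u\|}+\frac{\|G\|}{\|\tilde u\|^2}\Big)\le C\,(1+\|G\|)^3\,(1+\|\tilde u\|^{-2})$$

on that support. As $\mathsf E\|\tilde u\|^{-5}\le C$, Hölder's inequality gives (11). Thus (17) holds for the first $m+5$ coordinates of $X_k$, with $w=x_{m+1}$, $\Gamma=0$ and constants independent of $n$.

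The law of $X_k$ and the event $\{d(X_k,K)\le\varepsilon\}$ are invariant under rotations of the last $n-m$ coordinates. Given this event, $w^2$ therefore has mean at most $\varepsilon^2/(n-m)$. So $|w|<\tau=2\varepsilon/\sqrt{n-m}$ with conditional probability at least $3/4$. Covering $K$ as before and using (17) with this $\tau$ proves:

**Theorem 4:** For problem (1), let $K$ be a compact subset of the relative interior of $\mathcal X^*$. There are $C,\varepsilon_0>0$, independent of $n$, with the following property. If $m\ge3$ or if always $|I_k|\le1$, then every success–based (1+1)–EA with Gaussian mutations satisfies
$$\mathsf P\{\,d(X_k,K)\le\varepsilon\,\}\le C\,\varepsilon\sqrt{k/n}\qquad(k\ge1,\ 0<\varepsilon\le\varepsilon_0).\qquad\square$$

### E. Uniform Mutations on the Circle

Finally consider the setting of [1]: problem (1) with $n=m=2$, $z_0=0$ and $z_1=(L,0)$, random objective selection, and mutations uniform on the unit circle. The step size rule is any success–based one. These mutations have no density, so a separate argument is needed. It uses the Fisher information
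$$\mathcal I(\mu)=\int\|\nabla\mu\|^2/\mu$$
of a density of total mass $|\mu|\le1$, and the representation of a score as a conditional expectation that is familiar from proofs of Stam's inequality [11].

Fix the seed, which includes the indices $J_k$, and a small $\gamma>0$. Let $\mathcal R=(\gamma,L-\gamma)\times(-1,1)$. Take a smooth function $\vartheta$ that equals 0 on $\mathcal R$ and $\pi/2$ outside $(\gamma/2,L-\gamma/2)\times(-2,2)$.

Keep the step size rule fixed but modify the process in two ways. The starting point is drawn from a density proportional to $\cos^2\vartheta$. In each generation the run is killed with probability $\sin^2\vartheta(X_k)$, and also if $s_k$ exceeds a constant $\bar s\le\gamma/2$ to be chosen below. Let $\mu_H$ be the density of the surviving parents on history $H$. These densities are smooth with compact support. The claim is that

$$\sum_H\mathcal I(\mu_H)\le C(k+1), \tag{18}$$

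where the sum runs over the histories of length $k$.

Direct calculation gives
$$\mathcal I(\mu\cos^2\vartheta)+\mathcal I(\mu\sin^2\vartheta)\le\mathcal I(\mu)+4\int\|\nabla\vartheta\|^2\mu .$$
Killing therefore adds at most $C|\mu|$. An offspring is accepted if its direction deviates from that of $z_J-x$ by less than $\omega=\arccos(s/(2r_J))\in[\pi/3,\pi/2]$. The success probability $\omega/\pi$ lies in $[1/3,1/2]$ and has bounded gradient. By the same formula, splitting $\mu$ according to the outcome also adds at most $C|\mu|$.

It remains to treat the accepted move. It has the form $Y(x,t)=x+sU(x,t)$, where $t$ is uniform on $(-1,1)$ and $U$ is the direction of $z_J-x$ rotated by $\omega t$. Thus $\partial_tY=s\omega U^\perp$ and $D_xY=\mathrm{Id}+O(s)$, with second derivatives in $x$ of order $s$. For a constant $\Lambda\ge1$ put

$$\phi=\Lambda(1-t^2)\,U^\perp,\qquad A=(D_xY)^{-1}\big(\mathrm{Id}-\partial_tY\,\phi'\big).$$

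Then $\nabla g(Y)=A'\nabla_x(g\circ Y)+\phi\,\partial_t(g\circ Y)$ for smooth $g$. Integrate by parts in $x$ and $t$. There are no boundary terms, because $\phi$ vanishes at $t=\pm1$. It follows that the density $\tilde\mu$ of $Y$ satisfies

$$\nabla\log\tilde\mu(Y)=\mathsf E[\,A'\xi+Q\mid Y\,],\qquad\xi=\nabla\log\mu(x),\qquad Q_i=\sum_l\partial_{x_l}A_{li}+\partial_t\phi_i .$$

Write $\mathsf E_t$ for the average over $t$. With an implied constant independent of $\Lambda$,
$$\mathsf E_t[AA']=\mathrm{Id}-2s\omega\Lambda\,\mathsf E_t\big[(1-t^2)\,U^\perp(U^\perp)'\big]+O(s+\Lambda^2s^2).$$
The averaged matrix on the right is at least $c\,\mathrm{Id}$. Choosing first $\Lambda$ large and then $\bar s$ small gives $\mathsf E_t[AA']\le(1-s)\,\mathrm{Id}$. Moreover $Q$ is bounded, and $\mathsf E_t[AQ]=O(s)$ because $\mathsf E_t[\partial_t\phi]=0$. Hence
$$\mathsf E_t\|A'\xi+Q\|^2\le(1-s)\|\xi\|^2+Cs\|\xi\|+C\le\|\xi\|^2+C .$$
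By Jensen's inequality $\mathcal I(\tilde\mu)\le\mathcal I(\mu)+C|\mu|$, which proves (18).

Let $w_k$ be the second coordinate of $X_k$. On $\mathcal R$ the distance to the Pareto set is $|w_k|$. By (18) and the Cauchy–Schwarz inequality, for $k\ge1$,

$$\mathsf P\{\text{alive at time }k,\ |w_k|\le\varepsilon\}\le2\varepsilon\sum_H\int\|\nabla\mu_H\|\le C\varepsilon\sqrt k . \tag{19}$$

Let $E$ be the event that $X_k\in\mathcal R$ and $s_k\le\bar s$ for all $k$, and that $\sum w_k^2$ is at most a given constant. Such runs are never killed. If $\mathsf P(E)>0$, then (19) with $\varepsilon=\mathsf P(E)/(2C\sqrt k)$ gives $\mathsf E[w_k^2;E]\ge c/k$ for all $k\ge1$. This contradicts the bound on the sum. Hence, for Lebesgue almost every starting point, $\sum w_k^2=\infty$ holds almost surely on the runs that stay in $\mathcal R$ with $s_k\le\bar s$.

This transfers to the original process with $X_0\notin\mathcal X^*$. Almost surely no parent lies on $\mathcal X^*$, so a run converging to $\mathcal X^*$ has infinitely many accepted steps. On a history with at least two accepted steps the parent has a density, since the sum of two independent circle steps has one. The continuation of the rule after this history is again success–based. A countable union over histories and rational $\gamma$ shows that $\sum w_k^2=\infty$ almost surely on the event

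$$\mathcal E=\Big\{\,d(X_k,\mathcal X^*)\to0,\quad s_k\to0,\quad\inf_{k,j}\|X_k-z_j\|>0\,\Big\}.$$

On the other hand, let $X_k\in\mathcal R$ and $s_k\le\bar s$. The mean step points towards $z_J$, so its second coordinate is $O(s_k|w_k|)$. The accepted arc has length at least $2\pi/3$. Therefore
$$\mathsf E[\,w_{k+1}^2-w_k^2\mid\text{past}\,]\ge cs_k^2-Cs_kw_k^2 .$$
Fix $a>0$. If $s_k\ge a|w_k|$ and $s_k$ is below a threshold depending on $a$, the right side is at least $ca^2w_k^2/2$. Start at any generation and stop when one of these conditions first fails or the parent leaves $\mathcal R$. The stopped process $w_k^2$ is bounded, so the sum of its drifts has finite mean. Thus $\sum w_k^2<\infty$ almost surely on those runs in $\mathcal E$ for which eventually $s_k\ge a|w_k|$. By the previous paragraph these runs form a null set.

**Theorem 5:** Consider problem (1) with $n=m=2$, random objective selection, uniform mutations on the circle, $X_0\notin\mathcal X^*$ and any success–based step size rule. Almost surely on $\mathcal E$,
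$$\sum_kd(X_k,\mathcal X^*)^2=\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{s_k}{d(X_k,\mathcal X^*)}=0 .$$
In particular, the probability is zero that the run converges to the Pareto set, stays away from its end points, and keeps $s_k/d(X_k,\mathcal X^*)$ between two positive constants. □

## IV. Conclusions

Away from the single criterion optima, the step size rule of [1] cannot be realized from success information along a converging run, not even up to constant factors. With Gaussian mutations the obstacle extends to every acceptance rule of Definition 1 and to the regular compromises of all smooth strongly convex problems. On the sphere problem, no success–based adaptation improves on the order achieved by the fixed schedules of Section II. For three or more objectives, random objective selection already has the optimal order $n/\varepsilon^2$, although it makes only one comparison per generation.

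An algorithm that converges faster to such compromises must therefore leave this model. It may use objective values, as the indicator–based methods in [5] do, or gradients, as proposed in [1]. Rules that inspect the mutation vectors, such as cumulative step size adaptation, and algorithms with archives or populations are not covered either. It also remains open how the optimal bound depends on $n$ in the exceptional case of two objectives and two comparisons.

## References

[1] G. Rudolph. On a multi–objective evolutionary algorithm and its convergence to the Pareto set. In *Proceedings of the 1998 IEEE International Conference on Evolutionary Computation*. IEEE Press, 1998.

[2] F. Kursawe. A variant of evolution strategies for vector optimization. In *Parallel Problem Solving from Nature*, pages 193–197. Springer, 1991.

[3] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)–ES with 1/5 success rule. In *Proceedings of GECCO 2018*. Corrected version: arXiv:1802.03209.

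[4] M. Laumanns, G. Rudolph, and H.-P. Schwefel. Mutation control and convergence in evolutionary multi–objective optimization. In *Proceedings of MENDEL 2001*, Brno, 2001.

[5] N. Beume, M. Laumanns, and G. Rudolph. Convergence rates of (1+1) evolutionary multiobjective optimization algorithms. In *Parallel Problem Solving from Nature XI*. Springer, 2010.

[6] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature IX*. Springer, 2006.

[7] J. Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI–233/07, SFB 531, University of Dortmund, 2007.

[8] O. Teytaud. Comparison–based complexity of multiobjective optimization. In *Proceedings of GECCO 2011*. ACM, 2011.

[9] S. Liu and L. N. Vicente. Convergence rates of the stochastic alternating algorithm for bi–objective optimization. arXiv:2203.10605, 2022.

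[10] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:469–505, 1981.

[11] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.
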